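# Low-Rank Matching Bandits with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that assigns $N$ agents to $K$ arms of capacity $L$ for $T$ rounds and observes a noisy reward from each matched pair. The mean rewards form an unknown matrix of rank $r$, and no features are given on either side. For one-to-one matching, existing guarantees either ignore the rank or grow as $T^{2/3}$. We show that, for every fixed rank and every capacity, the minimax regret is $\sqrt{N(N+K)T}$ up to logarithmic factors. For well-conditioned matrices, we attain this rate in polynomial time with $O(\log\log T)$ batches. A second algorithm, which is not computationally efficient, attains $\widetilde O(r^{5/2}\sqrt{N(N+K)T})$ for every bounded matrix of rank at most $r$, with no incoherence or conditioning assumption.

## 1 Introduction

Labor platforms and dispatch systems learn the quality of a match by making it. These markets are large compared with the time available, so a worker tries only a small fraction of the jobs. Learning is possible because match quality often depends on a few latent traits, which makes the reward matrix low-rank.

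Two approaches are available. The first treats each pair as a separate parameter of a combinatorial semi-bandit. Its regret $\widetilde O(N\sqrt{KT})$ (Kveton et al., 2015) is vacuous until $T$ exceeds $K$. The second completes the matrix from randomly drawn matchings (Tang et al., 2026). This works at short horizons, but exploring at random and then committing gives regret of order $T^{2/3}$.

A square-root rate requires most samples to come from nearly optimal matchings. Their pairs form an irregular pattern, to which standard completion theorems do not apply. Capacities also prevent the learner from comparing many agents on a common reference arm. This leads to the question we study:

<center><i>Can a matching platform obtain the full benefit of low rank together with √T regret?</i></center>

We show that it can.

**Summary of Our Contributions.**

- For well-conditioned matrices, we give a polynomial-time algorithm with regret $\widetilde O(\sqrt{N(N+K)T})$ at fixed rank and $O(\log\log T)$ batches (Theorem 5.5).
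- We remove the conditioning assumption. The regret is then $\widetilde O(r^{5/2}\sqrt{N(N+K)T})$ with polylogarithmically many batches, at the price of exhaustive search (Theorem 6.2).
- We prove a lower bound of $\Omega(\sqrt{N(N+K)T})$ for every capacity, already at rank one (Proposition 5.6).

The table gives the rates for $N=K$, $L=1$ and fixed rank, up to logarithms.

| Method | Regret | Needs conditioning | Polynomial time |
|---|---|---|---|
| Unstructured semi-bandit | $N^{3/2}\sqrt T$ | no | yes |
| Complete, then commit | $NT^{2/3}$ | yes | yes |
| Theorem 5.5 | $N\sqrt T$ | yes | yes |
| Theorem 6.2 | $N\sqrt T$ | no | no |
| Lower bound | $N\sqrt T$ | | |

## 2 Related Work

**Low-Rank Matching.** The closest work is Tang et al. (2026). They prove entrywise completion guarantees when observations come from matchings, and apply them to online matching. Duan et al. (2025) study inference under such sampling, and Sentenac et al. (2021) study rank-one matching bandits. We know of no earlier bound for general rank that is optimal in both the horizon and the market size.

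**Low-Rank Bandits without Capacities.** When $L=N$, our model is that of Jain and Pal (2023). They obtain $T^{2/3}$ regret for general rank and $\sqrt T$ regret for rank one. Stronger guarantees are known under separability or cluster assumptions (Baby and Pal, 2024; Lu and Zhang, 2026). For contexts that arrive one at a time, Jedra et al. (2024), building on Jun et al. (2019), estimate the singular subspaces and reduce to a misspecified linear bandit. Their regret scales as $(N+K)^{3/4}\sqrt T$. We use this linearization in Section 5. Our focus is on binding capacities.

**Batch Learning.** Our epoch schedule comes from Cesa-Bianchi et al. (2013). Kim and Oh (2025) use such a schedule for matching with known agent features, exploring individual pairs through nearly optimal assignments weighted by an optimal design. Our outer loop has the same form, with a different design and estimator.

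**Techniques.** We use expander decomposition (Kannan et al., 2004), Occam's argument (Blumer et al., 1987), and the Gaussian proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Section 6 combines barycentric and volumetric spanners (Awerbuch and Kleinberg, 2004; Bhaskara et al., 2023) with the container method of Kleitman and Winston (1982). Our completion bounds are analogous to the random $k$-out theorem of Holm et al. (2019) for graph connectivity.

## 3 Problem Statement

There are $N$ agents and $K$ arms, each arm having integer capacity $L$ with $KL\ge N$. Write $n=N+K$. Assignments are the integer points of
$$\mathcal X=\Big\{x\in\mathbb R_+^{N\times K}:\ \sum_k x_{ik}=1\ \ \forall i,\quad \sum_i x_{ik}\le L\ \ \forall k\Big\}.$$
The case $L=1$ is one-to-one matching. We also call a pair $e=(i,k)$ an edge.

In round $t$, the learner chooses an assignment $x_t$ and observes a reward in $[-1,1]$ for each of its edges. Rewards are independent across edges and rounds. Edge $e$ has a fixed reward distribution with mean $P_e$.

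**Assumption 3.1.** The matrix $P$ has rank at most $r$. The learner knows $r$ and $T\ge4$.

For a matrix $Q$, let $\Delta_Q(x)=\max_{y\in\mathcal X}\langle Q,y\rangle-\langle Q,x\rangle$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_P(x_t).$$

We set $\Lambda=C_0\ln(2rNKT\Gamma)$ for a large absolute constant $C_0$. Here $\Gamma=1$, except where it denotes the norm bound in (1). The notation $\widetilde O$ hides fixed powers of $\Lambda$, and $c,c'$ denote sufficiently large absolute exponents.

## 4 Completion under Capacities: Rare Errors Can Fill a Matching

Suppose $m$ edges remain plausible, and we measure each with probability $q$. A low-rank matrix fitted to the measurements is wrong on $\widetilde O(rn/q)$ edges, by a standard generalization bound. This is a small fraction of the edges, but it can be much larger than $N$. The errors may therefore cover the entire optimal matching.

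Linearization does not remove the difficulty by itself. It gives a linear model of dimension $rn$, and in general linear models misspecification is amplified by the square root of the dimension (Lattimore et al., 2020). Nor can we inspect a suspicious row or column, since with $L=1$ each participant meets only $T$ partners.

We prove that, after setting aside a constant fraction of the edges, the errors can be confined to about $\mathrm{poly}(r)\,Nn/(qm)$ agents. This improves on the generalization bound by the average degree $m/N$, which is the factor needed for optimal regret.

## 5 Batch Learning for Low-Rank Matching Bandits

Both of our algorithms use the following loop. They differ in the completion routine, whose accuracy is described by three parameters $(s,A,a)$.

> **Algorithm 1.** Initialize $\widehat P=0$, $w=2N$, $T_0=1$. For $\tau=1,2,\dots$:
>
> 1. Let $T_\tau$ be the smaller of $\lceil2\sqrt{TT_{\tau-1}}\rceil$ and the number of rounds left. Set the block length $T'=\lfloor T_\tau/\Lambda^5\rfloor$.
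> 2. Set $\mathcal X_\tau=\{x\in\mathcal X:\Delta_{\widehat P}(x)\le3w\}$ and $U=[N]\times[K]$.
> 3. While $U\neq\emptyset$, compute a design and a class $G\subseteq U$. Obtain estimates $\widetilde P_e$ for at least half of $G$, and remove these edges from $U$.
> 4. Play an assignment optimal for $\widehat P$ for the rest of the epoch.
> 5. Set $W_\tau=\Lambda^{c'}\big(s\sqrt{ANn/T_\tau}+Na\big)$. If $2W_\tau\le w$, update $\widehat P\leftarrow\widetilde P$ and $w\leftarrow2W_\tau$.

**Design.** Let $\iota=1/(NKT)$, and let $x^\circ$ maximize $\sum_{e\in U}\ln(x_e+\iota)$ over $\mathcal X_\tau$. Partition $U$ into the class $\{x^\circ_e\le\iota\}$ and the classes $\{p<x_e^\circ\le2p\}$ for $p=\iota,2\iota,4\iota,\dots$. Let $G$ be the largest class and $m=|G|$. If $G$ is the first class, estimate all its edges by zero. Otherwise proceed as follows.

**Measurement.** Set $d_1=\lceil m/N\rceil$ and $d_2=\lceil m/K\rceil$. Split the edges of $G$ at each agent into as few groups of size at most $d_1$ as possible. Do the same at each arm with $d_2$. We call the groups *nodes*, and write $d_v\in\{d_1,d_2\}$ for the size limit of node $v$. Then $G$ is a simple bipartite graph on the nodes.

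An edge set is *$q$-light* if it has at most $2qd_v$ edges at every node $v$. Light sets can be measured using nearly optimal assignments.

**Lemma 5.1.** Let $\nu=T'p/(2^{14}\Lambda^2)$. In polynomial time one can find $H\subseteq G$ with $|H|\ge3m/4$ and the following property. For every $0<q\le\nu$ and every $q$-light $S\subseteq H$, one can compute a randomized block of $T'$ assignments that plays each edge of $S$ at least $\lceil\nu/q\rceil$ times. The expected average $x'$ of these assignments satisfies $\Delta_{\widehat P}(x')\le9w$.

Such a block *measures $S$ at scale $q$*. Its sample means have accuracy $\varepsilon_q=\sqrt{2\Lambda q/\nu}$.

**Completion.** If $\nu<2An/m$, estimate all of $G$ by zero. Otherwise, if $m\le An$, measure all of $H$ at scale $1$ and use the sample means. In the remaining case, let $\mathcal Q$ be the set of powers of two in $[An/m,\min(1,\nu)]$, let $\bar q=\max\mathcal Q$, and call a completion routine.

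**Definition 5.2.** A completion routine has parameters $(s,A,a)$, with $s,A\ge1$, if it uses at most $\Lambda^3$ blocks and satisfies the following with high probability.

1. It *defers* at most $m/4$ edges of $H$ and estimates the others.
2. For every $q\in\mathcal Q$, the estimated edges with error above $a+s\varepsilon_q$ touch at most $ANn/(qm)$ agents. For $q=\bar q$ there are no such edges.

**Proposition 5.3.** Algorithm 1 has at most $\lceil\log_2\log_2T\rceil$ epochs. With a routine as in Definition 5.2, its regret is $\widetilde O(s\sqrt{ANnT}+aNT)$.

**Preprocessing.** For the efficient algorithm, a warm-up batch produces features $\xi_{e,v}\in\mathbb R^r$ such that
$$\Big|P_e-\sum_{v\in e}\langle\xi_{e,v},\theta_v\rangle\Big|\le\zeta,\qquad\|\xi_{e,v}\|_2\le1,\qquad\|\theta_v\|_2\le\Gamma.\tag{1}$$
The sum is over the two endpoints of $e$. The vectors $\theta_v$ are unknown, while $\zeta$ and $\Gamma\ge1$ are known.

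**Estimation.** The routine solves one convex feasibility problem with two kinds of constraints. The first kind matches a weighted average of the rewards at each node. The second matches individual measurements on random edges. The averages leave a set of candidates with metric entropy only $\widetilde O(r^2NK/m)$, so few individual measurements are needed.

**Proposition 5.4.** Under (1), there is a polynomial-time routine with $s=3$, $A=r^2\Lambda^c$ and $a=\widetilde O(\sqrt r\,\zeta)$. Its blocks and deferred edges do not depend on the rewards that it observes.

Thus misspecification is amplified by $\widetilde O(\sqrt r)$, although the model has dimension $rn$.

**Theorem 5.5.** Suppose that $\sigma_r(P)\ge\sqrt{NK}/\chi$ for a known $\chi$. A polynomial-time algorithm with at most $1+\lceil\log_2\log_2T\rceil$ batches achieves
$$\mathcal R(T)=\widetilde O\Big(r^{3/4}\sqrt{\chi N(N+K)T}+\chi^2(N+K)\Big).$$

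*Remark.* A $\mu_0$-incoherent matrix of rank $r$ with condition number $\kappa$ satisfies the hypothesis with $\chi=\kappa\mu_0r/\|P\|_{\max}$. The computation consists of polynomial-size eigenvalue problems, flows, edge colorings and convex programs. As usual, we treat these as solved exactly.

**Tightness of the Bound.** The dependence on $N$, $K$ and $T$ cannot be improved beyond logarithms.

**Proposition 5.6.** Let $N$ be a multiple of $4$, let $K$ be even, and let $T\ge K/N$. For every feasible $L$ and every algorithm, some rank-one instance with $\chi\le2$ has $\mathcal R(T)=\Omega(\sqrt{N(N+K)T})$.

## 6 Without Conditioning

A weak singular direction can be invisible during the warm-up and still determine the optimal matching. Our second routine therefore works directly with low-rank matrices. It fits a matrix $Q$ and then examines the sampled edges on which $Q$ is grossly wrong. Appendix A.6 gives the details.

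**Two Kinds of Errors.** Take two such edges $(u,j)$ and $(u',j')$, and consider the cross edge $(u,j')$. If cross edges are often wrong too, the errors are concentrated on few agents, and we can afford to lose those agents. If cross edges are rarely wrong, the low rank of $P-Q$ forces many errors into a small set with a short description, called a *container*. We can learn a container from the samples and defer it.

**Filtering.** Errors of the first kind can be numerous enough to hide the second kind. Capacities prevent us from testing every agent to remove them. We therefore define a test for every agent, but run it only for agents that appear in a sampled error. Each repetition removes a constant fraction of the bound on the remaining errors.

**Proposition 6.1.** Under Assumption 3.1, there is a routine with $s=175r$, $A=r^3\Lambda^c$ and $a=0$.

Proposition 5.3 now gives the main result, with each block treated as a batch.

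**Theorem 6.2.** For every capacity $L$, there is an algorithm with polylogarithmically many batches such that, for every $P\in[-1,1]^{N\times K}$ of rank at most $r$,
$$\mathcal R(T)=\widetilde O\Big(r^{5/2}\sqrt{N(N+K)T}\Big).$$

**Corollary 6.3.** For fixed $r$, and $N,K,T$ as in Proposition 5.6, the minimax regret is $\widetilde\Theta(\sqrt{N(N+K)T})$. For one-to-one matching this is $\widetilde\Theta(\sqrt{NKT})$.

## 7 Conclusion

We determined the minimax regret of low-rank matching bandits at every fixed rank, up to logarithms. In one-to-one markets, low rank saves a factor of $\sqrt N$ over the unstructured bound while preserving the square-root dependence on the horizon.

**Limitations.** We do not determine the optimal dependence on $r$, and our logarithmic factors are large. The algorithm of Theorem 6.2 takes exponential time. Whether its guarantee is attainable efficiently remains open.

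## A Appendix

### A.1 Conventions

We take $C_0$ large enough that $\Lambda$ exceeds every absolute constant with which it is compared. Each concentration event below fails with probability $O(e^{-\Lambda})$, and an epoch involves at most $rNK\Lambda^6$ of them. An epoch therefore fails with probability at most $T^{-2}$. If a routine cannot carry out a step, requests a set that is not light, or exceeds its deferral budget, it outputs zeros. This happens only on failure events.

We use Chernoff's bound in the following form. A sum of independent indicators with mean at most $y$ is at most $2y$, and one with mean at least $y$ exceeds $y/2$. Each statement fails with probability at most $e^{-y/8}$.

On the agent side, $\sum_vd_v\le m+N(d_1-1)\le2m$, and the same holds on the arm side. So there are at most $2m/d_1\le2N$ agent nodes and at most $2m/d_2\le2K$ arm nodes. Since $pm\le N$, we have $\nu m\le NT$. For $q\in\mathcal Q$ it follows that
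$$qd_v\ge A,\qquad\varepsilon_q\ge T^{-1/2}.$$
Also $1\le|\mathcal Q|\le\Lambda$, and either $\bar q=1$ or $\nu/2<\bar q\le\nu$. In the latter case $\varepsilon_{\bar q}\ge2$.

A *$q$-sample* contains each edge independently with probability $q$. It is $q$-light with high probability.

For each class, scale $q$ and edge $e$, let $Y_e^{(q)}$ be the mean of the first $\lceil\nu/q\rceil$ rewards obtained when $e$ is first measured at that scale. We regard these values as drawn in advance for all edges, independently of the learner's coins. By Hoeffding's inequality, $|Y_e^{(q)}-P_e|\le\varepsilon_q$ with high probability.

### A.2 Proof of Lemma 5.1

Linear programming duality gives $c_e\ge0$ and $y_k\ge0$ such that, on $\mathcal X$,
$$\Delta_{\widehat P}(x)=\sum_ec_ex_e+\sum_ky_k\Big(L-\sum_ix_{ik}\Big).\tag{2}$$
In particular, $p\sum_{e\in G}c_e\le\Delta_{\widehat P}(x^\circ)\le3w$. Delete the edges with $c_e>24w/(pm)$. There are at most $m/8$ of them.

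**Step 1: Expansion.** Write $d(Z)=\sum_{v\in Z}d_v$. The conductance of a component $V$ is the minimum of $|\partial Z|/\min\{d(Z),d(V\setminus Z)\}$ over its cuts. Apply Cheeger's inequality after padding the degrees with loops. If the conductance is $\Phi$, a spectral sweep finds a cut of conductance at most $2\sqrt\Phi$.

Repeatedly delete a sweep cut of conductance at most $1/(32\Lambda)$, charging its edges to the side of smaller weight. Each node is charged at most $\log_2(4m)\le\Lambda$ times, so at most $m/8$ edges are deleted. Let $H$ be the remaining graph. Each of its components has conductance at least $\phi=(64\Lambda)^{-2}$.

**Step 2: Making room for $S$.** Let $\alpha=\phi/(2q)$. Give each agent node the supply $\alpha\deg_S(v)$, and each arm node the demand $\alpha\deg_S(v)$. The net supply of a subset $Z$ of a component $V$ is at most
$$\alpha|S\cap\partial Z|\le2q\alpha\min\{d(Z),d(V\setminus Z)\}\le|\partial Z|.$$
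By the max-flow min-cut theorem, there is $f\in[-1,1]^H$ with $\sum_{e\ni v}f_e=\alpha\deg_S(v)$ at every node. Set
$$x'=x^\circ+p(\alpha\mathbf 1_S-f).$$
This point has the same row and column sums as $x^\circ$, and $x'\ge p\alpha\mathbf 1_S$. Hence $x'\in\mathcal X$. Since $|S|\le4qm$, equation (2) gives
$$\Delta_{\widehat P}(x')\le3w+3w+p\alpha\cdot4qm\cdot\frac{24w}{pm}\le9w.$$

**Step 3: Rounding.** The polytope $\{y\in T'\mathcal X:\lfloor T'x'\rfloor\le y\le\lceil T'x'\rceil\}$ is integral by total unimodularity. So we can sample an integer point of it with mean $T'x'$.

Every integer point of $T'\mathcal X$ is a sum of $T'$ assignments. To see this, split each arm into $L$ slots of degree at most $T'$ and apply König's edge-coloring theorem. Each edge of $S$ is played at least $\lfloor T'p\alpha\rfloor=\lfloor2\nu/q\rfloor\ge\lceil\nu/q\rceil$ times. ∎

### A.3 Proof of Proposition 5.3

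Until the horizon is reached, induction gives $T_\tau\ge2T^{1-2^{-\tau}}$. This proves the bound on the number of epochs.

There are at most $\Lambda$ classes, so each pass of line 3 removes at least $|U|/(2\Lambda)$ edges. There are thus at most $\Lambda^2$ passes and $\Lambda^5$ blocks, which fit in the epoch.

**Step 1: The error of one epoch.** We show that
$$\mathcal E(x):=\sum_ex_e|\widetilde P_e-P_e|\le W_\tau\qquad\text{for all }x\in\mathcal X_\tau.\tag{3}$$
If $T'=0$, all estimates are zero and $W_\tau\ge N$. So assume $T'\ge1$.

First-order optimality of $x^\circ$ gives $\sum_{e\in U}x_e/(x_e^\circ+\iota)\le|U|$. If $G$ is the first class, the mass of $x$ on $G$ is at most $2/T$. Otherwise it is at most $\mu=\min(N,3\Lambda pm)$. Define
$$\rho=\sqrt{\frac{\mu ANn}{\nu m}}=\widetilde O\Big(\sqrt{ANn/T_\tau}\Big).$$
If $\nu<2An/m$, the class contributes at most $\mu\le\sqrt2\rho$ to $\mathcal E(x)$. If $H$ is measured directly, it contributes at most $\mu\varepsilon_1\le\sqrt{2\Lambda}\rho$.

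In the remaining case, group the estimated edges by the largest $q\in\mathcal Q$, if any, for which their error exceeds $a+s\varepsilon_q$. This $q$ is below $\bar q$, so the error is at most $a+s\varepsilon_{2q}$. Each agent carries mass one. The contribution is therefore at most
$$\mu a+\mu s\varepsilon_{\min\mathcal Q}+\sum_{q\in\mathcal Q}s\varepsilon_{2q}\min\Big\{\mu,\frac{ANn}{qm}\Big\}\le Na+2(\Lambda+1)\sqrt\Lambda\,s\rho.$$
We used $\min\mathcal Q<2An/m$ and bounded each minimum by the geometric mean. Summing over the passes proves (3).

**Step 2: An invariant.** As long as no epoch fails,
$$|\Delta_{\widehat P}(x)-\Delta_P(x)|\le\tfrac12\Delta_P(x)+w\qquad\text{for all }x\in\mathcal X.\tag{4}$$
This holds initially. Suppose it holds in epoch $\tau$ and an update occurs, so that $W_\tau\le w/2$.

By (4), $\mathcal X_\tau$ contains every $x$ with $\Delta_P(x)\le w$. If $\Delta_P(x)>w$, mix $x$ with an optimal assignment, giving $x$ the weight $w/\Delta_P(x)$. The mixture lies in $\mathcal X_\tau$. Since $\mathcal E$ is linear and nonnegative on $\mathcal X$, (3) gives $\mathcal E(x)\le W_\tau\Delta_P(x)/w$.

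Thus $\mathcal E(x)\le W_\tau+\Delta_P(x)/2$ on all of $\mathcal X$. It follows that the optimal values of $\widetilde P$ and $P$ differ by at most $W_\tau$. Hence (4) holds for $\widetilde P$ with $w=2W_\tau$.

**Step 3: Regret.** By Lemma 5.1 and (4), every block, and every round of line 4, has expected regret at most $20w$ per round. In epoch $\tau\ge2$ we have $w\le2W_{\tau-1}$. Failures contribute at most $2N$ in total. Therefore
$$\mathcal R(T)\le2NT_1+40\sum_{\tau\ge2}T_\tau W_{\tau-1}+2N.$$
The claim follows from $T_\tau\le3\sqrt{TT_{\tau-1}}$. ∎

### A.4 Proof of Proposition 5.4

Each node inherits the vector $\theta_v$ of its agent or arm. Write $f_e(\theta)=\sum_{v\in e}\langle\xi_{e,v},\theta_v\rangle$.

**Step 1: Deferring edges of high leverage.** Let $\lambda=1/(4\Gamma^2T)$ and $R=16r\Lambda$. Define
$$V_v=\lambda I+\frac1{d_v}\sum_{e\ni v}\xi_{e,v}\xi_{e,v}^\top,$$
where the sum is over the edges not yet deferred. While some edge has $\xi_{e,v}^\top V_v^{-1}\xi_{e,v}>R$ at one of its nodes $v$, defer it.

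Each such step lowers $\ln\det V_v$ by at least $R/d_v$. The total decrease at $v$ is at most $r\ln(1+1/\lambda)\le r\Lambda$. So at most $\sum_vd_v/16\le m/4$ edges are deferred.

From now on we consider only the remaining edges. The vectors $\psi_{e,v}=V_v^{-1/2}\xi_{e,v}$ satisfy
$$\|\psi_{e,v}\|_2^2\le R,\qquad\frac1{d_v}\sum_{e\ni v}\psi_{e,v}\psi_{e,v}^\top=I-\lambda V_v^{-1}\preceq I.\tag{5}$$

**Step 2: The estimator.** For each $q\in\mathcal Q$, measure a $q$-sample $S_q$ at scale $q$. Define
$$\widehat g_v=\frac1{\bar qd_v}\sum_{e\in S_{\bar q},\,e\ni v}\psi_{e,v}Y_e^{(\bar q)},\qquad\epsilon=\zeta+\Lambda\sqrt{\frac{rn}{\nu m}}.$$
The mean of $\widehat g_v$ is $d_v^{-1}\sum_{e\ni v}\psi_{e,v}P_e$. With high probability, each coordinate deviates from its mean by $O(\sqrt{\Lambda/(\nu d_v)})$. For $\bar q=1$ this is Hoeffding's inequality. For $\bar q<1$ it is Bernstein's inequality: the variance is at most $1/(\bar qd_v)$, each summand is at most $\sqrt R/(\bar qd_v)$ in absolute value, and $\bar qd_v\ge A\ge R\Lambda$.

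Find $\widehat\theta$, with one vector per node, such that
$$\|\widehat\theta_v\|_2\le\Gamma,\qquad\Big\|\frac1{d_v}\sum_{e\ni v}\psi_{e,v}f_e(\widehat\theta)-\widehat g_v\Big\|_2\le\epsilon\qquad\text{for all }v,$$
$$|f_e(\widehat\theta)-Y_e^{(q)}|\le\varepsilon_q+\zeta\qquad\text{for all }q\in\mathcal Q,\ e\in S_q.$$
Output $f_e(\widehat\theta)$ clipped to $[-1,1]$. By (5) and Cauchy–Schwarz, misspecification changes each local average by at most $\zeta$ in norm. So the true $\theta$ is feasible.

**Step 3: Entropy of the possible errors.** For $\omega=(\omega_v)_v$, define $|\omega|=\max_v\|\omega_v\|_2$ and
$$(J\omega)_v=\frac1{d_v}\sum_{e=\{v,v'\}}\psi_{e,v}\langle\psi_{e,v'},\omega_{v'}\rangle.$$
Put $\widehat\omega_v=V_v^{1/2}(\widehat\theta_v-\theta_v)$. Feasibility and (5) give
$$\|(I-\lambda V_v^{-1})\widehat\omega_v+(J\widehat\omega)_v\|_2\le2\epsilon.$$
Also $\|\lambda V_v^{-1}\widehat\omega_v\|_2\le2\Gamma\sqrt\lambda=T^{-1/2}\le\epsilon$. Thus $\widehat\omega$ belongs to
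$$\mathcal K=\{\omega:|\omega|\le4\Gamma,\ |\omega+J\omega|\le3\epsilon\}.$$
This set does not depend on the samples.

*Claim.* $\mathcal K$ can be partitioned into $e^{h}$ sets of diameter at most $9\epsilon$, where $h=\widetilde O(r^2NK/m)$.

Let $g$ have independent centered Gaussian coordinates. Their variance is $d_2/(rR\Lambda^2)$ at agent nodes and $d_1/(rR\Lambda^2)$ at arm nodes. The edges at a node lead to distinct nodes, so (5) shows that $(Jg)_v$ has covariance at most $I/(r\Lambda^2)$. A union bound over coordinates gives $\Pr(|Jg|\le1/16)\ge1/2$.

For a symmetric set $Z$ and $g\sim\mathcal N(0,\Sigma)$, symmetrizing the density gives
$$\Pr(g-\omega\in Z)\ge e^{-\omega^\top\Sigma^{-1}\omega/2}\Pr(g\in Z).$$
Hence, whenever $|\omega|\le1$,
$$\Pr\big(|J(g-\omega)|\le1/16\big)\ge e^{-h_0},\qquad h_0=1+2rR\Lambda^2NK/m.$$
These events are disjoint for points with $|J(\omega-\omega')|>1/8$. A maximal separated family therefore has at most $e^{h_0}$ points. So the unit ball splits into at most $e^{h_0}$ parts, within each of which $|J(\omega-\omega')|\le1/4$.

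A subset of $\mathcal K$ of diameter $D$ lies in a ball of radius $D$. It thus splits into at most $e^{h_0}$ parts within which
$$|\omega-\omega'|\le|J(\omega-\omega')|+6\epsilon\le D/4+6\epsilon.$$
Starting from $D=8\Gamma$, at most $\Lambda$ repetitions reach diameter $9\epsilon$. This proves the claim with $h=\Lambda h_0$.

**Step 4: Validation.** Let $F_e(\omega)=\sum_{v\in e}\langle\psi_{e,v},\omega_v\rangle$, so that $F_e(\widehat\omega)=f_e(\widehat\theta)-f_e(\theta)$. Within a part, $F_e$ varies by at most $18\sqrt R\epsilon$. Fix a representative $\omega$ of each part, and define
$$Z_q(\omega)=\{e:|F_e(\omega)|>2\varepsilon_q+2\zeta+18\sqrt R\epsilon\}.$$
By a union bound, with high probability $S_q$ meets every such set that has more than $(h+\Lambda)/q$ edges.

On $S_q$ we have $|F_e(\widehat\omega)|\le2\varepsilon_q+2\zeta$. So $S_q$ misses the set belonging to the representative of $\widehat\omega$. Outside at most $(h+\Lambda)/q\le ANn/(qm)$ edges, the error is therefore at most
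$$2\varepsilon_q+3\zeta+36\sqrt R\epsilon\le3\varepsilon_q+39\sqrt R\zeta.$$
The last step uses $q\ge An/m$.

At scale $\bar q$ there are no exceptions. Either $\bar q=1$ and every edge is constrained, or $\varepsilon_{\bar q}\ge2$. ∎

### A.5 Proof of Theorem 5.5

Since $\|P\|_F^2\le NK$, we have $\chi\ge\sqrt r$. Set
$$\Gamma=4\chi,\qquad t_0=\Big\lceil\chi^2\Lambda^2n/N+r^{3/4}\sqrt{\chi Tn/N}\Big\rceil.$$

**Sampling.** Form $1+\lceil8\Lambda\rceil$ groups. In each group, every agent draws $t_0$ independent uniform arms. Let $t_1$ be the total number of draws per agent. With high probability, every arm is drawn at most $2Lt_1$ times.

Pad the draws to an integer point of $2t_1\mathcal X$, and play it in $2t_1$ rounds as in Appendix A.2. If $2t_1\ge T$, the claimed bound holds for any policy.

Each group gives an unbiased estimate $\bar P=(K/t_0)\sum y\,\mathbf e_i\mathbf e_k^\top$. The sum is over its draws $(i,k)$ with rewards $y$.

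**Subspaces.** In the first group, the centered summands have norm at most $2K/t_0$, and their matrix variance is at most $Kn/t_0$. The matrix Bernstein inequality (Tropp, 2012) gives, with high probability,
$$\|\bar P-P\|=O\big(\sqrt{Kn\Lambda/t_0}+K\Lambda/t_0\big)\le\sigma_r(P)/4.$$
Let $\bar U,\bar V$ hold the top $r$ singular vectors of $\bar P$. Weyl's inequality gives $\sigma_r(\bar U^\top P\bar V)\ge\sigma_r(P)/2$. So $Z=(\bar U^\top P\bar V)^{-1}$ has norm at most $2\chi/\sqrt{NK}$.

Since $P$ has rank $r$, we have $P=P\bar VZ\bar U^\top P$. Write this as $P_{ik}=\alpha_i^\top Z\gamma_k$, where $\alpha_i$ is row $i$ of $P\bar V$ and $\gamma_k$ is column $k$ of $\bar U^\top P$. Then $\|\alpha_i\|_2\le\sqrt K$ and $\|\gamma_k\|_2\le\sqrt N$.

**Features.** Replacing $P$ by the estimate from any other group gives unbiased estimates of $\alpha_i$ and $\gamma_k$. Each coordinate has variance at most $K/t_0$. Take coordinatewise medians over these groups, and project onto the two norm balls. By Chebyshev's and Hoeffding's inequalities, the results $\widehat\alpha_i,\widehat\gamma_k$ have error at most $2\sqrt{rK/t_0}$ with high probability. Now
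$$P_{ik}=(\alpha_i-\widehat\alpha_i)^\top Z\widehat\gamma_k+\widehat\alpha_i^\top Z\gamma_k+(\alpha_i-\widehat\alpha_i)^\top Z(\gamma_k-\widehat\gamma_k).$$
This gives (1), with $\Gamma=4\chi$ and
$$\xi_{e,i}=\widehat\gamma_k/\sqrt N,\qquad\xi_{e,k}=\widehat\alpha_i/\sqrt K,\qquad\zeta=8r\chi\sqrt{K/N}/t_0.$$

**Regret.** Propositions 5.3 and 5.4 yield
$$\mathcal R(T)=\widetilde O\Big(Nt_0+r\sqrt{NnT}+r^{3/2}\chi\sqrt{NK}\,T/t_0\Big).$$
Substituting $t_0$ and using $r\le r^{3/4}\sqrt\chi$ gives the bound. All assignments of an epoch can be chosen when it starts, so each epoch is one batch. ∎

### A.6 Proof of Proposition 6.1

We use two facts from linear algebra. First, a matrix of rank at most $d$ with entries in $[-b,b]$ has a factorization $\langle\alpha_i,\gamma_k\rangle$ with $\alpha_i\in[-1,1]^d$ and $\gamma_k\in[-b,b]^d$. To obtain it, take a basis of rows of maximum volume and apply Cramer's rule.

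The second is the exchange argument for volumetric spanners. Write $\operatorname{aco}X=\operatorname{conv}(X\cup-X)$.

**Lemma A.1.** Let the finite set $X$ span $\mathbb R^d$. Let $\Phi(X)$ be the maximum of $\det\sum_{i=1}^{2d}x_ix_i^\top$ over $x_1,\dots,x_{2d}\in X$, with repetitions allowed.

1. A maximizing tuple satisfies $X\subseteq\sqrt{2d}\operatorname{aco}\{x_1,\dots,x_{2d}\}$.
2. If $y\notin2\sqrt{2d}\operatorname{aco}X$, then $\Phi(X\cup\{y\})\ge2\Phi(X)$.

*Proof.* For a maximizing tuple, let $V=\sum_ix_ix_i^\top$ and $\ell=y^\top V^{-1}y$. Then $y=\sum_i(x_i^\top V^{-1}y)x_i$, and these coefficients have $\ell_1$ norm at most $\sqrt{2d\ell}$. Replacing $x_i$ by $y$ multiplies the determinant by
$$(1-x_i^\top V^{-1}x_i)(1+\ell)+(x_i^\top V^{-1}y)^2.$$
The average of this factor over $i$ is at least $(1+\ell)/2$. For $y\in X$, maximality forces $\ell\le1$. In part 2, we must have $\ell>4$. ∎

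Until the last step, fix $q\in\mathcal Q\setminus\{\bar q\}$. Write $\varepsilon=\varepsilon_q$, and condition on an array $Y=Y^{(q)}$ with $|Y-P|\le\varepsilon$ on $H$. We use $u$ for agent nodes and $j$ for arm nodes. Set
$$\beta=\Lambda^{-3},\qquad z=\frac m{d_1d_2},\qquad h=\Big\lceil\frac{16r^2\Lambda z}\beta\Big\rceil,\qquad D=\frac{2rn\Lambda d_2}{\beta qm}.$$
Since $m>n$, we have $1/4\le z\le NK/m$. In particular $h=\widetilde O(r^2z)$. The powers of $\Lambda$ hidden below do not depend on the exponent $c$ in $A$.

Draw independent $q$-samples $S_t,S_t'$ for the integers $0\le t\le\Lambda$, and measure all of them.

**Step 1: Fitting.** Discretizing the factorization above shows that the matrices in $[-1,1]^{N\times K}$ of rank at most $r$ contain an entrywise $\varepsilon$-net of size at most $e^{rn\Lambda}$. Choose $Q$ in this net with $|Q-Y|\le2\varepsilon$ on $S_0$.

Call $e\in H$ *bad* if $|Q_e-Y_e|>2\varepsilon$, and *gross* if $|Q_e-Y_e|>34r\varepsilon$. A union bound over the net shows that there are at most $2rn\Lambda/q$ bad edges.

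Defer all edges at any arm node that has more than $2qD$ bad edges in $S_0'$. Since $qD\ge8\Lambda$, Chernoff's bound shows that each such node has more than $D$ bad edges. So at most $\beta m$ edges are deferred. Every other arm node has at most $4D$ bad edges.

**Step 2: Containers.** Say that an edge $(u',j)$ *accuses* the agent node $u$ if $(u,j)$ is a bad edge of $H$.

**Lemma A.2.** There is a family $\mathcal C$ of subsets of $H$, depending on neither $P$, $Q$ nor $Y$, with these properties.

1. $\ln|\mathcal C|=O(hr\Lambda)$, and every member has at most $8\beta m$ edges.
2. Let $B_0$ be a nonempty set of gross edges. Suppose each agent node of $B_0$ is accused by at most $|B_0|/(4h)$ edges of $B_0$. Then some member of $\mathcal C$ contains at least half of $B_0$.

*Proof.* Let $\mathcal G=(\varepsilon/2r)\mathbb Z^{2r}\cap[-2,2]^{2r}$. Consider any list of at most $h$ pairs, each consisting of an arm node and a vector of $\mathcal G$. For each $u$, let $X_u$ consist of $\varepsilon\mathbf e_1,\dots,\varepsilon\mathbf e_{2r}$ and the vectors listed with neighbors of $u$. Define
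$$\mathcal L_j=\{\gamma\in\mathcal G:\gamma\notin4\sqrt r\operatorname{aco}X_u\text{ for at most }\beta d_2/r\text{ neighbors }u\text{ of }j\}.$$
The container of the list is
$$C=\{(u,j)\in H:\mathcal L_j\not\subseteq8r\operatorname{aco}X_u\}.$$
Let $\mathcal C$ consist of the containers of all lists. Counting lists gives the bound on $|\mathcal C|$.

Apply Lemma A.1 in the span of $\mathcal L_j$. It gives at most $4r$ elements of $\mathcal L_j$ whose absolute convex hull, scaled by $2\sqrt r$, contains $\mathcal L_j$. For all but $4\beta d_2$ neighbors $u$, all these elements lie in $4\sqrt r\operatorname{aco}X_u$, and then $(u,j)\notin C$. Summing over arm nodes gives $|C|\le8\beta m$.

For part 2, factor $P-Q$ and round the arm factors. This gives $\alpha_u\in[-1,1]^{2r}$ and $\gamma_j\in\mathcal G$ with
$$|\langle\alpha_u,\gamma_j\rangle-(Y-Q)_{uj}|\le2\varepsilon\qquad\text{on }H.\tag{6}$$
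Draw $(u_1,j_1),\dots,(u_h,j_h)$ independently and uniformly from $B_0$. At draw $i$, use the list $(j_l,\gamma_{j_l})_{l<i}$. Call the draw *new* if $\gamma_{j_i}\notin\mathcal L_{j_i}$.

By Lemma A.1, appending a new draw doubles $\Phi(X_u)$ for more than $\beta d_2/r$ agent nodes. Each $\Phi(X_u)$ starts at least at $(2\varepsilon^2)^{2r}$, never decreases, and never exceeds $(2\max\{8r,\varepsilon^2\})^{2r}$. It therefore doubles at most $2r\Lambda$ times. So the number of new draws is at most
$$\frac{(2m/d_1)\,2r\Lambda}{\beta d_2/r}\le\frac h4.$$

Hence some draw $i$ is new with probability at most $1/4$. By hypothesis, the probability that an earlier draw accuses $u_i$ is also at most $1/4$.

Suppose neither event occurs. Then (6) gives $|\langle\alpha_{u_i},x\rangle|\le4\varepsilon$ for all $x\in X_{u_i}$. If $(u_i,j_i)$ were outside the container of the current list, we would have $\gamma_{j_i}\in8r\operatorname{aco}X_{u_i}$. Then $|Y-Q|_{u_ij_i}\le32r\varepsilon+2\varepsilon$, although the edge is gross.

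So the edge lies in the container with probability at least $1/2$. It is independent of the list, and averaging over the list proves part 2. ∎

**Step 3: The filtering procedure.** The routine proceeds in levels $t=1,2,\dots$, during which it defers edges and *marks* agent nodes. Let $B$ be the set of gross edges that, at the start of level $t$, are not deferred and have an unmarked agent node. Put $b=m(31/32)^{t-1}$.

We maintain that $|B|\le b$, and that the learner knows the intersection of $B$ with every sample of index at least $t$. The procedure stops when $qb<hr\Lambda^2$, which takes at most $\Lambda$ levels. Otherwise it sets
$$y=\frac{qb}{\beta z},\qquad\pi=\frac{16\Lambda h}{qb},$$
and performs three operations.

- **(a)** The *crowd* of a node $v$ is the set of edges of $B$ with an endpoint adjacent to $v$ in $H$. Defer all edges at $v$ if $S_t$ contains more than $y$ edges of its crowd. Let $B'$ be what remains of $B$.
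- **(b)** Defer a container $C\in\mathcal C$ that maximizes $|C\cap B'\cap S_t'|$.
- **(c)** Let $\operatorname{hits}(j)$ be the number of edges of $B'\cap S_t'$ at $j$. Declare each $(u,j)\in H$ a *test* of $u$, independently, with probability $\min\{1,\pi\operatorname{hits}(j)\}$. An agent node is marked if one of its tests is bad. Measure the tests of only those agent nodes that have an edge of $B'$ in a sample of index greater than $t$.

The marks are defined for all agent nodes, whether or not their tests are measured. Hence, given $Y$, the set $B$ is independent of the samples of index at least $t$. Likewise, $B'$ is independent of $S_t'$ and all later samples. The measurements in (c) maintain the knowledge required at the next level.

**Step 4: Analysis of a level.** The following statements hold with high probability by Chernoff's bound.

*Few edges are deferred.* Each of $S_t,S_t'$ contains at most $2qb$ edges of $B$. Each edge belongs to the crowds of at most $d_2$ agent nodes and $d_1$ arm nodes. So (a) defers at most $4qbd_1d_2/y=4\beta m$ edges. Operation (b) defers at most $8\beta m$.

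*The errors decrease.* Call $u$ *heavy* if more than $b/(8h)$ edges of $B'$ accuse it. Then more than $qb/(16h)$ of these edges lie in $S_t'$. So $u$ remains unmarked with probability at most $e^{-\pi qb/(16h)}=e^{-\Lambda}$, and we may assume that all heavy nodes are marked.

Let $B_0$ consist of the edges of $B'$ whose agent node is not heavy. If $|B_0|\le b/2$, the invariant holds at the next level.

Otherwise Lemma A.2 gives a container with at least $b/4$ edges of $B'$. More than $qb/8$ of them lie in $S_t'$. In contrast, every container with at most $b/32$ edges of $B'$ has at most $qb/16$ of them in $S_t'$. The union bound over $\mathcal C$ is valid because $qb\ge hr\Lambda^2$. Thus (b) removes more than $b/32$ edges of $B'$, and the invariant again holds.

*Few agents are marked.* An arm node with $\operatorname{hits}(j)>0$ has at most $4D$ bad edges. Given the samples, the expected number of bad tests is therefore at most
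$$\pi\cdot2qb\cdot4D=128\Lambda hD=\widetilde O\Big(\frac{r^3n}{qd_1}\Big)=\widetilde O\Big(\frac{r^3Nn}{qm}\Big).$$
Since $Nn/(qm)\ge1$, the number of newly marked nodes obeys a bound of the same form.

*The measured tests are light.* A node that survives (a) has a crowd of size at most $2y/q$. Hence $S_t'$ and each later sample contain at most $4y$ edges of that crowd. Condition on all samples. This fixes the set of agent nodes whose tests are measured, and leaves the test coins of this level independent.

Each such agent node survived (a). Its expected number of tests is at most $4\pi y=\widetilde O(r^2)$.

An arm node with a test survived both (a) and Step 1. It has $\operatorname{hits}(j)\le8qD$, and at most $8\Lambda y$ of its neighbors have their tests measured. Its expected number of measured tests is at most
$$64\Lambda\pi y\,qD=\widetilde O(r^3nd_2/m).$$
Since $q\ge An/m$ and $A=r^3\Lambda^c$, both expectations are at most $qd_v$ for large $c$. So the measured tests form a $q$-light set, and one block suffices.

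**Step 5: Combining the scales.** When the procedure stops,
$$|B|<hr\Lambda^2/q=\widetilde O\big(r^3NK/(qm)\big).$$
Every gross edge that is not deferred lies in $B$ or has a marked agent node. Write $Q^{(q)}=Q$ and $\eta_q=35r\varepsilon_q$. We have shown that $|Q_e^{(q)}-P_e|\le\eta_q$ on all edges that are not deferred, except at $\widetilde O(r^3Nn/(qm))$ agents.

At the largest scale, measure all of $H$ and take $Q^{(\bar q)}=Y^{(1)}$ if $\bar q=1$. Otherwise take $Q^{(\bar q)}=0$. In both cases the same error bound holds without exceptions.

Over all scales, the routine uses $O(\Lambda^2)\le\Lambda^3$ blocks and defers at most $13\Lambda^2\beta m\le m/4$ edges.

For each remaining edge, start from $Q_e^{(\bar q)}$ and visit the other scales in decreasing order. At scale $q$, replace the current estimate by the closest point to $Q_e^{(q)}$ within distance $\eta_{2q}$ of it.

Suppose the edge is accurate at all scales at least $q$. By induction, each of these steps projects onto an interval containing $P_e$. The error after scale $q$ is then at most $\eta_q$. The later moves total at most $\eta_q/(1-2^{-1/2})<4\eta_q$, so the final error is at most $175r\varepsilon_q$.

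The number of agents with an exception at some scale at least $q$ is
$$\sum_{q'\ge q}\widetilde O\Big(\frac{r^3Nn}{q'm}\Big)\le\frac{ANn}{qm}.$$
This verifies Definition 5.2. ∎

### A.7 Proof of Proposition 5.6

Let $c_0>0$ be a small absolute constant.

**Case $K<16N$.** Use rewards in $\{-1,1\}$ with means $P_{ik}=\alpha_i\gamma_k$. Half of the $\gamma_k$ equal $1$, and the rest equal $-1$. Pair the agents, and give the two agents of each pair opposite values of $\alpha_i$. Half of the pairs have magnitude $1$. The others have magnitude $\delta=c_0/\sqrt T$ and independent uniform signs. Then $\sigma_1(P)\ge\sqrt{NK/2}$.

It is feasible to give every agent an arm of its own sign. Each mismatch therefore costs $2|\alpha_i|$.

Flipping one random sign changes the law of the history by a KL divergence of $O(T\delta^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in every round, each of the $N/2$ agents with a random sign is mismatched with probability at least $1/4$. The average regret is at least $N\delta T/4=\Omega(\sqrt{NnT})$.

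**Case $K\ge16N$.** Set
$$L'=\min(L,N),\qquad\pi=\frac N{2KL'}\le\frac1{32},\qquad\delta=c_0\sqrt{\frac K{NT}}.$$
Each arm is independently *good* with probability $\pi$. Rewards are Bernoulli, with mean $1/2+\delta$ at good arms and $1/2$ elsewhere. The matrix has rank one, and $\chi\le2$.

Let $X$ be the number of good arms. The optimal assignment puts $\min(N,L'X)$ agents on them. For every nonnegative integer $X$,
$$\min(N,L'X)\ge L'X-L'^2X(X-1)/N.$$
The expectation of the right side is at least $N/4$.

Let $t_k\le L'T$ be the number of observations of arm $k$, and let $e_k=\mathbb E[t_k\mid k\text{ is not good}]$. Then $\sum_ke_k\le2NT$. The chain rule for KL divergence and Pinsker's inequality give
$$\mathbb E[t_k\mid k\text{ is good}]\le e_k+O(L'T\delta\sqrt{e_k}).$$
By Cauchy–Schwarz, the expected number of observations at good arms is at most
$$2\pi NT+O\big(\pi L'T\delta\sqrt{KNT}\big)\le NT/16+O(c_0NT)\le NT/8.$$
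The average regret is thus at least $\delta NT/8=\Omega(\sqrt{NnT})$. ∎
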